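# Lower Bounds for Batched Finite-Sum Variational Inequalities in Every High-Dimensional Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities whose operator is a monotone average of $M$ components, each $L$-Lipschitz and not necessarily monotone. A randomized method may evaluate $b\le M$ components per round, at arbitrary feasible points. We prove that, for large $L/\varepsilon$, the unit ball of every norm in dimension $n\ge 2M(L/\varepsilon)^5$ has a central section on which expected gap $\varepsilon$ requires $\tilde\Omega\big(M/b+(1+\sqrt M/b)L/\varepsilon\big)$ rounds. For the $\ell_1$-norm we also determine the power of $\ln n$. If $n$ is at least polynomially large and $\varepsilon$ is below $L/\sqrt M$ by a logarithmic factor, the complexity on a suitable section of the simplex is $(1+\sqrt M/b)L\ln n/\varepsilon$, up to logarithms of $M$, $L/\varepsilon$ and $\ln n$. The upper bound is attained by the method of Pichugin et al., whose guarantee we improve by a factor $\sqrt{\ln n}$. We also obtain bounds that match up to logarithms on high-dimensional $\ell_r$-balls, for every fixed $1<r<\infty$.

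## 1 Introduction

The subject of this paper is the finite-sum variational inequality (VI)

$$
\text{find } x^*\in\mathcal X \text{ with } \langle F(x^*),x-x^*\rangle\ge0\ \text{ for all } x\in\mathcal X,\qquad F=\frac1M\sum_{m=1}^MF_m. \tag{1}
$$

The set $\mathcal X$ is a convex compact subset of the unit ball of a norm on $\mathbb R^n$. Each $F_m$ is $L$-Lipschitz from this norm to its dual, and the average $F$ is monotone. A method works in rounds and evaluates a batch of $b$ components in each round.

**Application of batching.** Problems of the form (1) arise in games and in robust learning, where the natural norm is often not Euclidean. The evaluations in a batch can run in parallel, so one wants the largest batch that does not increase the total work.

Mirror Prox [14] adapts to the norm, and variance reduction [1,3] lowers its dependence on $M$. Pichugin, Pechin, Beznosikov, Novitskii and Gasnikov [18] combined both with batching. For $\ell_r$-norms with $1\le r\le2$, their Theorem 2 gives expected gap $\varepsilon$ after

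$$
O\left(\frac Mb+\Big(1+\frac{\sqrt M}{b}\Big)\frac{L\Theta\sqrt{\ln n}}{\varepsilon}\right) \tag{2}
$$

rounds. Here $\Theta$ is the Bregman radius of $\mathcal X$, which is $O(\ln n)$ for subsets of the simplex. The factor $\sqrt{\ln n}$ comes from averaging a batch in the dual norm.

This estimate raises three questions. Can a favourable norm improve the order $\sqrt M/\varepsilon$? Can it make batches larger than $\sqrt M$ useful? How much of the factor $(\ln n)^{3/2}$ in the $\ell_1$ case is necessary?

**Our contribution and related works.** The optimality claim in [18] rests on the lower bound of Han, Xie and Zhang [8]. That bound is Euclidean, covers linear-span methods, and uses a mean-square Lipschitz constant. In terms of the constant $L$ of the individual components it gives only $\Omega(M+L/\varepsilon)$ evaluations, a gap also noted in [4]. Zhou's recent lower bound for the residual [21] has the same three restrictions.

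Euclidean lower bounds also do not transfer automatically to other norms. Matrix games on simplices can be solved with $\tilde O(\varepsilon^{-2/3})$ matrix–vector products [9], and this exponent is optimal [11,20].

We answer the three questions in the worst case over feasible sets, under the operator assumptions of [18], for all randomized methods that query feasible points. The lower bounds require $n$ to be at least polynomial in $M$ and $L/\varepsilon$.

- **Every norm (Corollary 1).** Some central section of the unit ball requires $\tilde\Omega(M/b+(1+\sqrt M/b)L/\varepsilon)$ rounds. Thus no norm improves the powers of $M$, $b$ and $\varepsilon$ in (2).
- **The $\ell_1$-norm (Corollary 2).** The factor $(\ln n)^{3/2}$ can be lowered to $\ln n$, and to no smaller power. The lower bound holds on a section of the simplex, for $\varepsilon$ below $L/\sqrt M$ by a logarithmic factor. On this set the largest useful batch is $\sqrt M$, up to logarithms.
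- **The $\ell_r$-balls (Corollary 3).** For fixed $1<r<\infty$, the complexity on the whole ball is $\tilde\Theta\big(M/b+(1+\sqrt M/b)(L/\varepsilon)^{\max\{1,r/2\}}\big)$.

The upper bounds come from a new analysis of the algorithm of [18], in which batching costs no geometric factor (Theorem 2). Table 1 compares the results.

**Table 1.** Number of component evaluations ($b$ times the number of rounds) for problem (1) with individually $L$-Lipschitz components.

| Reference | Complexity | Geometry |
|---|---|---|
| Alacaoglu, Malitsky [1] $^{(1)}$ | $O(M+\sqrt M\,L\Theta/\varepsilon)$ | any norm |
| Pichugin et al. [18] | $O(M+(b+\sqrt M)\sqrt{\ln n}\,L\Theta/\varepsilon)$ | $\ell_r$, $r\le2$ |
| **Theorem 2** | $O(M+(b+\sqrt M)L\Theta/\varepsilon)$ | any norm |
| Han et al. [8] $^{(2)}$ | $\Omega(M+L/\varepsilon)$ | $\ell_2$ |
| Kornowski, Shamir [11]; Wu, Fang [20] $^{(3)}$ | $\tilde\Omega((L/\varepsilon)^{2/3})$ | $\ell_1$, simplices |
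| **Corollary 1** $^{(4)}$ | $\tilde\Omega(M+(b+\sqrt M)L/\varepsilon)$ | any norm, a section of the ball |
| **Corollary 2** $^{(4,5)}$ | $\tilde\Theta((b+\sqrt M)L\ln n/\varepsilon)$ | $\ell_1$, a section of the simplex |
| **Corollary 3** $^{(4)}$ | $\tilde\Theta(M+(b+\sqrt M)(L/\varepsilon)^{\max\{1,r/2\}})$ | $\ell_r$-ball, fixed $1<r<\infty$ |

(1) For $b=1$. (2) Linear-span methods. (3) Matrix games, $M=1$. (4) For $n$ at least polynomial in $M$ and $L/\varepsilon$; in these rows tildes hide only logarithms of $M$, $L/\varepsilon$ and $\ln n$. (5) For $\varepsilon$ below $L/\sqrt M$ by a logarithmic factor.

Several ingredients of the lower bound are known. Chains of hidden random directions go back to [13] and were developed for finite sums and for $\ell_p$-spaces in [19] and [5]. Almost Euclidean sections were used to transfer lower bounds in [7]. Peng, Tang and Jia [17] spread each hidden direction over all components to handle individually smooth nonconvex sums, using threshold gates that need not preserve monotonicity.

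Our main tool is a monotone chain with two properties. A link stays exactly closed until a quarter of the components have been evaluated. Moreover, the coefficients of the hidden directions are Lipschitz in the $\ell_1$ sense. The triangle inequality is then enough to control the operator, so the construction works in any norm.

## 2 Main part

Throughout, $\|\cdot\|$ is a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and $\mathcal X$ is a convex compact subset of its unit ball with more than one point. In the notation of [18], the composite term $g$ is the indicator of $\mathcal X$. We write $B_p^d$ for the unit ball of $\ell_p^d$, $\Delta^n$ for the simplex, and $[m]=\{1,\dots,m\}$. We always take $1\le b\le M$.

**Assumption 1.** $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in\mathcal X$.

**Assumption 2.** $\|F_m(u)-F_m(v)\|_*\le L\|u-v\|$ for all $u,v\in\mathcal X$ and $m\in[M]$.

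These are Assumptions 2 and 3b of [18]. A solution exists because $F$ is continuous and $\mathcal X$ is convex and compact. The accuracy of a point $x\in\mathcal X$ is measured by

$$\operatorname{Gap}(x)=\max_{u\in\mathcal X}\langle F(u),x-u\rangle\ge0.$$

**Definition 1.** In each round, a *method* chooses $b$ pairs $(m,x)\in[M]\times\mathcal X$ and receives the vectors $F_m(x)$. After the last round it outputs $\hat x\in\mathcal X$. All its choices are arbitrary measurable functions of a random seed and the answers from earlier rounds. We denote by $N(\mathcal X)$ the least number of rounds with which some method achieves $\mathbb E\operatorname{Gap}(\hat x)\le\varepsilon$ on every problem satisfying Assumptions 1 and 2.

The lower bound uses only the following property of the geometry.

**Definition 2.** Let $2\le p<\infty$ and $0<R\le1$. The set $\mathcal X$ *covers $k$ copies of $B_p^d$ with radius $R$* if there are a subspace $E\supseteq\mathcal X$ and linear maps $Q_1,\dots,Q_k:E\to\mathbb R^d$ such that

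$$\|Q_ix\|_p\le\|x\|\ \text{ for all }x\in E,\ i\in[k],\qquad (RB_p^d)^k\subseteq\{(Q_1x,\dots,Q_kx):x\in\mathcal X\}.$$

### 2.1 Construction

**The chain.** Fix an integer length $T\ge2$ and an integer width $\mu\ge1$, and put

$$\delta=\frac1{4T},\qquad \nu=\frac1{2\ln T}\in(0,1),\qquad \Gamma=272\ln^2T.$$

On $\mathbb R^\mu$ we use the normalized product $s\cdot c=\frac1\mu\sum_ls_lc_l$. On $\mathbb R\times\mathbb R^\mu$ we use $\langle(\lambda,s),(\lambda',s')\rangle=\lambda\lambda'+s\cdot s'$. Both induced norms are written $|\cdot|$, and gradients are taken with respect to the latter product. Let

$$\mathcal C=\{(\lambda,s):s\ge0,\ |s|\le\lambda/2\},\qquad \mathcal Y=\Big\{y=(y_1,\dots,y_T):\ y_j=(\lambda_j,s_j)\in\mathcal C,\ \sum_j\lambda_j=1\Big\}.$$

We call $\lambda_j$ the mass of link $j$. Define

$$\psi(\lambda,s)=\frac{|(\lambda,s)|^{1+\nu}}{1+\nu}-3\lambda,\qquad \Lambda_j=\delta+\sum_{i\ge j}\lambda_i,$$

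$$B_j(y)=\Lambda_j\nabla\psi(y_j)+\Big(4\delta j-\sum_{i\le j}\psi(y_i),\ \ \delta\mathbf 1\Big). \tag{3}$$

An input to the chain is $c=(c_1,\dots,c_T)$ with $c_j\in\mathbb R^\mu$. It is paired with $y$ through the bilinear form

$$\pi(y,c)=\sum_j(\lambda_j\mathbf 1-s_j)\cdot c_j.$$

The output $y(c)$ is the point $y\in\mathcal Y$ such that

$$\sum_j\langle B_j(y),y_j'-y_j\rangle+\pi(y'-y,c)\ge0\quad\text{for all }y'\in\mathcal Y. \tag{4}$$

Lemma 1 shows that this point exists and is unique.

The function $\psi$ is an entropy-like regularizer, which makes $y(c)$ stable in $\ell_1$. With a constant weight it would push mass onto later links and reveal them. We therefore weight it by the remaining mass $\Lambda_j$. The sum $\sum_{i\le j}\psi(y_i)$ in (3) compensates for the variation of this weight and keeps $B$ monotone.

**The components.** Let $\mathcal X$ satisfy Definition 2. Take $\mu\in\{1,M\}$ and an integer $\tau\ge2$, and set

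$$T=k\tau,\qquad A=\frac{72\,\tau^{1/p}}R,\qquad D=\Big\lceil\frac{576^2\,\tau\mu T^3M}{R^2}\Big\rceil,\qquad \kappa=\frac{L}{\Gamma A^2\mu^{1/p}}.$$

Assume $\tau\mu D\le d$. Assign $\tau$ links to each of the $k$ copies of $\mathbb R^d$. Inside its copy, give each link $\mu$ blocks of $D$ coordinates, with all blocks disjoint. For $x\in E$, let $z_{j,l}(x)\in\mathbb R^D$ be block $l$ of link $j$ in the corresponding vector $Q_ix$.

Draw independent standard Gaussian vectors $\xi_{j,l}\in\mathbb R^D$ and define linear functionals on $E$ by

$$c_{j,l}(x)=\frac{A(\mu D)^{1/p}}{2D}\,\langle\xi_{j,l},z_{j,l}(x)\rangle.$$

Let $f_{j,l}\in\mathbb R^n$ be a norm-preserving Hahn–Banach extension of $c_{j,l}$. Among such extensions we take the one of least Euclidean norm, so that $f_{j,l}$ is a Borel function of $\xi_{j,l}$ alone.

Write $(\lambda_j(x),s_j(x))$ for the entries of $y(c(x))$, and let $l(m)=\min\{m,\mu\}$. The components are

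$$F_m(x)=\kappa\sum_{j=1}^T\Big(-\lambda_j(x)\,f_{j,l(m)}+\frac1\mu\sum_{l=1}^\mu s_{j,l}(x)\,f_{j,l}\Big). \tag{5}$$

For $\mu=1$ they all coincide. For $\mu=M$, component $m$ holds its own vector $f_{j,m}$ of each link. The inner sum is common to all components, but it will involve only vectors with which $x$ is already correlated.

### 2.2 Analysis

We begin with the monotonicity and stability of the chain.

**Lemma 1.** *Problem (4) has a unique solution for every $c$. If $y=y(c)$ and $y'=y(c')$, then*

$$\pi(y-y',c-c')\le0,\qquad \sum_j\big(|\lambda_j-\lambda_j'|+|s_j-s_j'|\big)\le\Gamma\max_j|c_j-c_j'|.$$

*Proof.* A solution exists because $B$ is continuous and $\mathcal Y$ is convex and compact. For any $y,y'\in\mathcal Y$, put

$$\Phi=\sum_j\langle B_j(y)-B_j(y'),y_j-y_j'\rangle.$$

Exchanging the order of summation gives

$$\sum_j(\lambda_j-\lambda_j')\sum_{i\le j}\big(\psi(y_i)-\psi(y_i')\big)=\sum_i(\Lambda_i-\Lambda_i')\big(\psi(y_i)-\psi(y_i')\big).$$

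Let $V_\psi(u,v)=\psi(u)-\psi(v)-\langle\nabla\psi(v),u-v\rangle$. Collecting the coefficients of $\Lambda_j$ and $\Lambda_j'$, we obtain

$$\Phi=\sum_j\big[\Lambda_jV_\psi(y_j',y_j)+\Lambda_j'V_\psi(y_j,y_j')\big]. \tag{6}$$

Set $\alpha_j=\lambda_j+\lambda_j'$ and $\beta_j=\Lambda_j+\Lambda_j'$. Indices with $\alpha_j=0$ have $y_j=y_j'=0$ and can be omitted.

At a point $v\ne0$, the Hessian of $\psi$ is at least $\nu|v|^{\nu-1}I$. On the open segment between $y_j$ and $y_j'$ we have $0<|v|\le2\alpha_j$. Hence both divergences in (6) are at least $\frac\nu4\alpha_j^{\nu-1}|y_j-y_j'|^2$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_j|y_j-y_j'|\Big)^2\le\frac4\nu\,\Phi\sum_j\frac{\alpha_j^{1-\nu}}{\beta_j}. \tag{7}$$

Since $T^{2\nu}=e$, we have $\alpha^{1-\nu}\le e(\alpha+T^{-2})$ for all $\alpha\ge0$. With $\beta_{T+1}=2\delta$, we also have $\alpha_j/\beta_j\le\ln(\beta_j/\beta_{j+1})$, $\beta_j\ge2\delta$ and $\beta_1=2+2\delta$. Therefore, for $T\ge2$,

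$$\sum_j\frac{\alpha_j^{1-\nu}}{\beta_j}\le e\big(\ln(1+4T)+2\big)\le17\ln T.$$

Let $\Sigma=\sum_j(|\lambda_j-\lambda_j'|+|s_j-s_j'|)$. Then $\Sigma\le\sqrt2\sum_j|y_j-y_j'|$, and (7) gives $\Sigma^2\le\Gamma\Phi$.

Now let $y$ and $y'$ solve (4) for $c$ and $c'$. Testing each inequality at the other solution and adding, we get

$$\Sigma^2/\Gamma\le\Phi\le-\pi(y-y',c-c')\le\Sigma\max_j|c_j-c_j'|.$$

This proves both estimates. Taking $c=c'$ gives uniqueness. ∎

The next lemma describes which coefficients vanish.

**Lemma 2.** *Let $y=y(c)$.*

1. *If $c_{j,l}\le\delta$, then $s_{j,l}=0$.*
2. *Suppose that $|c_{j,l}|\le\delta$ for all $j>t$ and all $l$, and that $c_{t,l}>\delta$ for at most $\mu/4$ indices $l$. Then $y_j=0$ for all $j>t$.*
3. *Let $c^\circ_j=18\cdot\mathbf 1$ for $j<T$ and $c^\circ_T=\mathbf 1$. If $|c_{T,l}|\le\delta$ for all $l$, then $\pi(y(c^\circ),c^\circ-c)\ge\frac14$.*

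*Proof.* Call $\sigma\in\mathbb R^\mu$ admissible if $(1,\sigma)\in\mathcal C$. Points of $\mathcal C$ have nonnegative entries and satisfy $|(\lambda,s)|\le\frac{\sqrt5}2\lambda$. Consequently, for admissible $\sigma$,

$$-3\le\langle\nabla\psi(y_j),(1,\sigma)\rangle\le-\tfrac32,\qquad \tfrac32\lambda_j\le-\psi(y_j)\le3\lambda_j. \tag{8}$$

In (4), the cost of placing unit mass on link $j$ in direction $(1,\sigma)$ is

$$P_j(\sigma)=\Lambda_j\langle\nabla\psi(y_j),(1,\sigma)\rangle-\sum_{i\le j}\psi(y_i)+4\delta j+\phi_j(\sigma),$$

where $\phi_j(\sigma)=\mathbf 1\cdot c_j+\sigma\cdot(\delta\mathbf 1-c_j)$.

If $\lambda_j>0$, test (4) at the point obtained by removing $y_j$ and adding $\lambda_j(1,\sigma)$ to link $t$. This gives

$$P_j(s_j/\lambda_j)\le P_t(\sigma)\quad\text{for every }t\text{ and every admissible }\sigma. \tag{9}$$

*Part 1.* Suppose $s_{j,l}>0$. The coefficient of $\sigma_l$ in the affine function $P_j$ is

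$$\tfrac1\mu\big(\Lambda_j|y_j|^{\nu-1}s_{j,l}+\delta-c_{j,l}\big)>0.$$

Setting coordinate $l$ of $s_j/\lambda_j$ to zero preserves admissibility and lowers $P_j$. This contradicts (9).

*Part 2.* Let $j$ be the last link with positive mass, and suppose $j>t$. Then $\Lambda_t\ge\Lambda_j=\delta+\lambda_j$ and $\phi_j(s_j/\lambda_j)\ge-\delta$.

Let $\sigma$ be the indicator of $\{l:c_{t,l}>\delta\}$. It is admissible because $|\sigma|\le\frac12$, and

$$\phi_t(\sigma)=\frac1\mu\sum_l\min\{c_{t,l},\delta\}\le\delta.$$

Using (8), we find

$$P_j(s_j/\lambda_j)-P_t(\sigma)\ge-3\Lambda_j+\tfrac32\Lambda_t+\tfrac32\lambda_j+4\delta-2\delta\ge\tfrac\delta2>0.$$

This again contradicts (9).

*Part 3.* Consider the costs for the input $c^\circ$. Every admissible $\sigma$ has $\sigma\cdot\mathbf 1\le\frac12$. Thus, for $j<T$,

$$P_j(\sigma)\ge-3(1+\delta)+9>5,\qquad\text{whereas}\qquad P_T(0)\le3+1+1=5.$$

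By (9), all the mass of $y(c^\circ)$ is on link $T$. Writing its last entry as $(1,s^\circ)$, we get

$$\pi(y(c^\circ),c^\circ-c)=(\mathbf 1-s^\circ)\cdot(\mathbf 1-c_T)\ge\tfrac12-\tfrac32\delta\ge\tfrac14.\qquad∎$$

We now check that (5) is an admissible problem. Let $\mathcal E_1$ be the event that $\|\xi_{j,l}\|_2^2\le4D$ and $\|\xi_{j,l}\|_1\ge D/2$ for all $j,l$. Chebyshev's inequality and a union bound give $\mathbb P(\mathcal E_1)\ge1-5T\mu/D\ge\frac34$.

**Lemma 3.** *On $\mathcal E_1$, the operators (5) satisfy Assumptions 1 and 2 on the whole subspace $E$. Moreover, $\operatorname{Gap}(x)\ge\kappa/4$ for every $x\in\mathcal X$ with $\max_l|c_{T,l}(x)|\le\delta$.*

*Proof.* Averaging (5) over $m$ gives

$$\langle F(u),v\rangle=-\kappa\,\pi\big(y(c(u)),c(v)\big)\qquad\text{for }u,v\in E. \tag{10}$$

Monotonicity therefore follows from Lemma 1.

If $\Pi$ is an orthogonal projector that fixes $z_{j,l}(x)$, then $\|z\|_2\le D^{1/2-1/p}\|z\|_p$ yields

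$$|c_{j,l}(x)|\le\frac{A\mu^{1/p}}2\cdot\frac{\|\Pi\xi_{j,l}\|_2}{\sqrt D}\,\|z_{j,l}(x)\|_p. \tag{11}$$

Take $\Pi=I$. On $\mathcal E_1$ we obtain $|c_{j,l}(x)|\le A\mu^{1/p}\|z_{j,l}(x)\|_p$, and in particular $\|f_{j,l}\|_*\le A\mu^{1/p}$. The blocks of one link are disjoint parts of a single $Q_ix$, and $p\ge2$, so

$$|c_j(x)|\le\Big(\frac1\mu\sum_l|c_{j,l}(x)|^p\Big)^{1/p}\le A\|x\|.$$

The triangle inequality and Lemma 1 now give

$$
\begin{aligned}
\|F_m(u)-F_m(v)\|_*&\le\kappa A\mu^{1/p}\sum_j\big(|\lambda_j(u)-\lambda_j(v)|+|s_j(u)-s_j(v)|\big)\\
&\le\kappa\Gamma A^2\mu^{1/p}\|u-v\|=L\|u-v\|.
\end{aligned}
$$

For the gap, consider the blocks

$$z_{j,l}=\frac{2D\,c^\circ_{j,l}}{A(\mu D)^{1/p}\|\xi_{j,l}\|_1}\operatorname{sign}(\xi_{j,l}),$$

and set all unused coordinates to zero. On $\mathcal E_1$ every entry has absolute value at most $R(\tau\mu D)^{-1/p}$. Each of the $k$ resulting vectors thus lies in $RB_p^d$.

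By Definition 2, some $u\in\mathcal X$ has these blocks, so $c(u)=c^\circ$. By (10) and Lemma 2,

$$\langle F(u),x-u\rangle=\kappa\,\pi\big(y(c^\circ),c^\circ-c(x)\big)\ge\kappa/4.\qquad∎$$

It remains to bound how fast a method can move along the chain.

**Lemma 4.** *Let $H=\lfloor\mu/(4b)\rfloor+1$, and run any method for $(T-1)H$ rounds on the random operators (5). With probability at least $\frac34$, its output satisfies $\max_l|c_{T,l}(\hat x)|\le\delta$.*

*Proof.* Split the rounds into phases $1,\dots,T-1$ of $H$ rounds each. Regard the output as a query in the first round of phase $T$. The total number of queries is at most $(T-1)Hb+1\le2TM$.

In a round of phase $t$, let $I$ be the set of indices $l(m)$ requested in earlier rounds of that phase. It has at most $(H-1)b\le\mu/4$ elements. Call a pair $(j,l)$ *hidden* in this round if $j>t$, or if $j=t$ and $l\notin I$. A pair that ceases to be hidden never becomes hidden again.

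Consider a modified run, with the same seed, in which a query $(m,x)$ in phase $t$ receives the answer

$$\kappa\sum_{j\le t}\Big(-\lambda_j(x)f_{j,l(m)}+\frac1\mu\sum_{l:\ (j,l)\text{ not hidden}}s_{j,l}(x)f_{j,l}\Big). \tag{12}$$

The coefficients in (12) are computed from the true input $c(x)$.

Fix $(j,l)$, and condition on the seed and on all the other Gaussian vectors. If $(j,l)$ is hidden in some round of the modified run, then $f_{j,l}$ has appeared in no earlier answer. Those answers depend on $\xi_{j,l}$ only through the numbers $\langle\xi_{j,l},z_{j,l}(x)\rangle$ at earlier queries $x$.

Hence Fact 2 of the appendix applies to the vectors $z_{j,l}(x)$ queried while $(j,l)$ is hidden, padded with zeros to length $2TM$. With probability at least $1-e^{-2TM}$, the projector $\Pi$ onto their span satisfies $\|\Pi\xi_{j,l}\|_2^2\le16TM$. Since $\|x\|\le1$, inequality (11) then gives, at all these queries,

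$$|c_{j,l}(x)|\le\frac{144}R\sqrt{\frac{\tau\mu TM}D}\le\delta.$$

Let $\mathcal E_2$ be the event that this holds for all pairs. A union bound gives $\mathbb P(\mathcal E_2)\ge1-TMe^{-2TM}\ge\frac34$.

On $\mathcal E_2$, consider any query in phase $t$ of the modified run. Part 2 of Lemma 2 gives $y_j=0$ for $j>t$, and Part 1 gives $s_{t,l}=0$ for $l\notin I$. Thus (12) equals (5). By induction on the rounds, the modified run coincides with the true run. All pairs $(T,l)$ are hidden at the output, which proves the lemma. ∎

We can now state the lower bound.

**Theorem 1.** *Let $\mathcal X$ cover $k$ copies of $B_p^d$ with radius $R$. Suppose that $U=LR^2/\varepsilon\ge3$ and $d\ge k^3M(L/\varepsilon)^{5p/2}$, and put*

$$W=\left(\frac{U}{10^7p^2\ln^2(kU)}\right)^{p/2}.$$

*Then:*

1. *$N(\mathcal X)>M/(2b)$.*
2. *If $W\ge2$, then $N(\mathcal X)>kW/3$.*
3. *If $W\ge2\sqrt M$, then $N(\mathcal X)>kW\sqrt M/(12b)$.*

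*For $k=1$ it follows, with no condition on $W$, that*

$$N(\mathcal X)\ge\frac1{17}\left(\frac Mb+\Big(1+\frac{\sqrt M}b\Big)W\right). \tag{13}$$

*Proof.* Part 1 uses the standard hidden-component argument (see, e.g., [21]). Choose $a\in\mathbb R^n$ so that the range of $\langle a,\cdot\rangle$ on $\mathcal X$ has length $8\varepsilon$. Let one uniformly random component be the constant $\pm Ma$, with a random sign, and let all others vanish.

At any point, the gaps for the two signs add up to $8\varepsilon$. A method with at most $M/2$ evaluations misses the nonzero component with probability at least $\frac12$, and its output is then independent of the sign. Its expected gap is therefore at least $2\varepsilon$.

For Part 2 take $\mu=1$, and for Part 3 take $\mu=M$. In both cases let $\tau=\lfloor W/\sqrt\mu\rfloor\ge2$. Since $\tau^5\mu^2\le W^5$ and $W\le10^{-7}R(L/\varepsilon)^{p/2}$, the blocks fit:

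$$\tau\mu D\le4\cdot10^5R^{-2}k^3M\tau^5\mu^2\le k^3M(L/\varepsilon)^{5p/2}\le d.$$

Also $T\le kW\le(kU)^{p/2}$, and so

$$\frac\kappa8=\frac{LR^2}{8\cdot272\cdot72^2\,(\tau\sqrt\mu)^{2/p}\ln^2T}\ge\frac{LR^2}{1.2\cdot10^7\,W^{2/p}\cdot\frac{p^2}4\ln^2(kU)}>\varepsilon.$$

Take any method with at most $(T-1)H$ rounds, padding it with extra rounds if necessary. By Lemmas 3 and 4, with probability at least $\frac12$ the event $\mathcal E_1$ holds and the gap is at least $\kappa/4$. Hence

$$\mathbb E[\mathbf 1_{\mathcal E_1}\operatorname{Gap}(\hat x)]\ge\kappa/8>\varepsilon.$$

Some fixed admissible problem therefore has expected gap greater than $\varepsilon$, which proves $N(\mathcal X)>(T-1)H$. Parts 2 and 3 follow from

$$T-1\ge k(\tau-1)\ge\frac{kW}{3\sqrt\mu},\qquad H\ge\max\Big\{1,\frac\mu{4b}\Big\}.$$

Finally, let $k=1$. If $W<2$, then $N(\mathcal X)\ge1>W/3$. If $W<2\sqrt M$, then Part 1 implies the bound in Part 3. All three bounds therefore hold, and together they give (13). ∎

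### 2.3 Algorithm

To match Theorem 1 we use the method of [18] with a different step size. Let $p\ge2$ and $q=p/(p-1)$. Let $h$ be a continuously differentiable convex function whose Bregman distance satisfies

$$V(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle\ge\|u-v\|^p\qquad\text{for }u,v\in\mathcal X. \tag{14}$$

Put $\Theta=\max_{u\in\mathcal X}V(u,x^0)$. The case $p=2$ is the usual strongly convex setup, up to a factor $2$ in $h$.

**Algorithm 1** (from [18], written with a single index).

Choose $\eta>0$, $\gamma\in(0,1)$, an epoch length $K$, and a multiple $J$ of $K$. Set $x^t=x^0\in\mathcal X$ for $t\le0$. For $t=0,\dots,J-1$:

1. Let $I_t$ be the $K$ consecutive integers ending at $K\lfloor t/K\rfloor$, and set $w^t=\frac1K\sum_{i\in I_t}x^i$.
2. Draw $m_1,\dots,m_b$ independently and uniformly from $[M]$, and set
$$g^t=F(w^t)+\frac1b\sum_{i=1}^b\big[2F_{m_i}(x^t)-F_{m_i}(x^{t-1})-F_{m_i}(w^t)\big].$$
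3. Set
$$x^{t+1}=\arg\min_{x\in\mathcal X}\Big\{\eta\langle g^t,x\rangle+(1-\gamma)V(x,x^t)+\frac\gamma K\sum_{i\in I_t}V(x,x^i)\Big\}.$$

Output $\hat x=\frac1J\sum_{t=1}^Jx^t$.

Up to an additive constant, the average of Bregman distances in Step 3 is the distance to the dual-averaged snapshot of [18].

The factor $\sqrt{\ln n}$ in (2) appears when the dual norm of the batch error is estimated. We avoid that norm and compare the error directly with $V$, using the auxiliary-sequence argument of [15].

**Lemma 5.** *Let $v\in\mathcal X$ be fixed, and let $\zeta_1,\zeta_2,\dots$ be a finite sequence of bounded martingale differences. Then*

$$\mathbb E\max_{u\in\mathcal X}\Big[\sum_i\langle\zeta_i,u-v\rangle-V(u,v)\Big]\le\sum_i\mathbb E\|\zeta_i\|_*^q.$$

*Proof.* Set $v_0=v$ and $v_i=\arg\min_{x\in\mathcal X}\{-\langle\zeta_i,x\rangle+V(x,v_{i-1})\}$. Young's inequality and (14) give

$$\langle\zeta_i,v_i-v_{i-1}\rangle\le\|\zeta_i\|_*^q+V(v_i,v_{i-1}).$$

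Combining this with Fact 1, we obtain

$$\langle\zeta_i,u-v_{i-1}\rangle\le V(u,v_{i-1})-V(u,v_i)+\|\zeta_i\|_*^q.$$

Sum over $i$. The remaining terms $\langle\zeta_i,v_{i-1}-v\rangle$ do not depend on $u$ and have mean zero. ∎

**Theorem 2.** *Let Assumptions 1 and 2 and condition (14) hold. Run Algorithm 1 with $\theta=1/800$ and*

$$K=\Big\lceil\frac Mb\Big\rceil,\quad \gamma=\frac1{2K},\quad \eta=\frac{\min\{1,\sqrt{b\gamma}\}}\varepsilon\Big(\frac{\theta\varepsilon}L\Big)^{p/2},\quad J=K\Big\lceil\frac{4\Theta}{\eta\varepsilon K}\Big\rceil.$$

*Then $\mathbb E\operatorname{Gap}(\hat x)\le\varepsilon$. Consequently,*

$$N(\mathcal X)\le\frac{8M}b+16\Big(1+\frac{2\sqrt M}b\Big)\Theta\Big(\frac{800L}\varepsilon\Big)^{p/2}.$$

*Proof.* The step size satisfies $(\eta L)^p=\theta^p\min\{1,b\gamma\}(\eta\varepsilon)^{p-2}$. By the weighted AM–GM inequality, for all $\alpha,\beta\ge0$,

$$\eta L\alpha\beta\le\theta(\eta\varepsilon+\alpha^p+\beta^p), \tag{15}$$

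$$b^{1-q}(\eta L\alpha)^q=\Big(\frac{(\eta L\alpha)^p}b\Big)^{\frac1{p-1}}\le\theta(\eta\varepsilon+\gamma\alpha^p). \tag{16}$$

Allowing an additive error $\eta\varepsilon$ per step is a familiar device from universal methods [16].

Write $a_t=\|x^{t+1}-x^t\|$, $V_t=V(x^{t+1},x^t)\ge a_t^p$ and $\rho_t=\|x^{t+1}-w^t\|$. Jensen's inequality gives $\frac1K\sum_{i\in I_t}V(x^{t+1},x^i)\ge\rho_t^p$. Moreover,

$$\sum_{t=0}^{J-1}\frac\gamma K\sum_{i\in I_t}V(u,x^i)=\frac12V(u,x^0)+\gamma\sum_{i=1}^{J-K}V(u,x^i).$$

Apply Fact 1 to Step 3 and sum over $t$. For every $u\in\mathcal X$ we obtain

$$\eta\sum_t\langle g^t,x^{t+1}-u\rangle\le\frac32\Theta-V(u,x^J)-\sum_t\Big(\frac12V_t+\gamma\rho_t^p\Big). \tag{17}$$

Let $G^t=F(x^t)-F(x^{t-1})$, so that $G^0=0$. The conditional mean of $g^t$ is $F(x^t)+G^t$. With $\zeta^t=\eta(F(x^t)+G^t-g^t)$, we have

$$\eta F(x^{t+1})=\eta g^t+\eta(G^{t+1}-G^t)+\zeta^t.$$

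The middle term telescopes. By (15),

$$
\begin{aligned}
\eta\sum_t\langle G^{t+1}-G^t,x^{t+1}-u\rangle&=\eta\langle G^J,x^J-u\rangle-\eta\sum_{t=1}^{J-1}\langle G^t,x^{t+1}-x^t\rangle\\
&\le\theta\Big(J\eta\varepsilon+2\sum_tV_t+V(u,x^J)\Big).
\end{aligned} \tag{18}
$$

The error $\zeta^t$ is a sum of $b$ conditionally independent centered vectors $\zeta^{t,i}$, with

$$\|\zeta^{t,i}\|_*\le\frac{2\eta L}b\big(\|x^t-w^t\|+a_{t-1}\big)\le\frac{6\eta L}b\max\{\rho_t,a_t,a_{t-1}\}.$$

By (16) and $q\le2$,

$$Z_t:=\sum_{i=1}^b\|\zeta^{t,i}\|_*^q\le36\theta\big(\eta\varepsilon+\gamma(\rho_t^p+V_t+V_{t-1})\big). \tag{19}$$

Apply Lemma 5 conditionally on the past, to the vectors $4\zeta^{t,i}$ with $v=x^t$. This gives

$$\mathbb E\langle\zeta^t,x^{t+1}-x^t\rangle\le\mathbb E\big[\tfrac14V_t+4Z_t\big].$$

Apply it once more to all the vectors $-\zeta^{t,i}$ with $v=x^0$. Since $\mathbb E\langle\zeta^t,x^t-x^0\rangle=0$, the two applications yield

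$$\mathbb E\max_{u\in\mathcal X}\sum_t\langle\zeta^t,x^{t+1}-u\rangle\le\Theta+\mathbb E\sum_t\Big(\frac14V_t+5Z_t\Big). \tag{20}$$

Monotonicity gives $J\operatorname{Gap}(\hat x)\le\max_u\sum_t\langle F(x^{t+1}),x^{t+1}-u\rangle$. Combining (17)–(20) and using $\gamma\le\frac12$, we get

$$\eta J\,\mathbb E\operatorname{Gap}(\hat x)\le\frac52\Theta+181\theta J\eta\varepsilon+\mathbb E\sum_t\Big[\Big(182\theta-\frac14\Big)V_t+\gamma(180\theta-1)\rho_t^p\Big].$$

The last sum is nonpositive. Hence $\mathbb E\operatorname{Gap}(\hat x)\le\frac58\varepsilon+\frac14\varepsilon<\varepsilon$.

Each step takes three rounds, and $F(w^t)$ takes $K$ rounds once per epoch. The total is $4J\le4K+16\Theta/(\eta\varepsilon)$. It remains to use $K\le2M/b$ and $b\gamma\ge b^2/(4M)$. ∎

## 3 Examples

We apply the two theorems to three families of geometries. In this section $L/\varepsilon\ge12$.

**Corollary 1 (every norm).** *There is an absolute constant $C$ with the following property. If $L/\varepsilon\ge C$ and $n\ge2M(L/\varepsilon)^5$, then for every norm on $\mathbb R^n$ there is a subspace $E$ such that $\mathcal X=\{x\in E:\|x\|\le1\}$ satisfies*

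$$N(\mathcal X)\ge\frac1C\left(\frac Mb+\Big(1+\frac{\sqrt M}b\Big)\frac{L}{\varepsilon\ln^2(L/\varepsilon)}\right).$$

*Proof.* By Milman's theorem (Fact 3a), some such section covers one copy of $B_2^d$ with $d\ge n/2$ and an absolute constant radius. Apply (13). ∎

For the $\ell_1$-norm, covering many balls at once produces the factor $\ln n$.

**Corollary 2 (the $\ell_1$-norm).** *There is an absolute constant $C$ with the following property. Let $\omega=\ln(ML\ln n/\varepsilon)$, and suppose that $n\ge(ML/\varepsilon)^C$ and $L/\varepsilon\ge C\sqrt M\omega^2$. Then there is a subspace $E$ such that, for the $\ell_1$-norm, the polytope $\mathcal X=\Delta^n\cap E$ satisfies*

$$\frac1{C\omega^3}\Big(1+\frac{\sqrt M}b\Big)\frac{L\ln n}\varepsilon\ \le\ N(\mathcal X)\ \le\ C\Big(1+\frac{\sqrt M}b\Big)\frac{L\ln n}\varepsilon.$$

*The upper bound holds for every convex compact subset of the $\ell_1$-ball.*

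*Proof.* For the upper bound, take $a=1+1/\ln n$ and $h(x)=e^2\ln n\,\|x\|_a^2$. Condition (14) holds with $p=2$, by Fact 4 and the inequality $\|x\|_1\le e\|x\|_a$. If $x^0$ minimizes $h$ on $\mathcal X$, then $\Theta\le e^2\ln n$. Apply Theorem 2 and use $M\le\sqrt ML/\varepsilon$.

For the lower bound, put

$$d=\lceil M(L/\varepsilon)^5\ln^3n\rceil,\qquad k=\Big\lfloor\frac{\ln n}{\ln(4d)}\Big\rfloor.$$

For large $C$ we have $4d\le n$. Hence $1\le k\le\ln n$ and $k=\Omega(\ln n/\omega)$. Let $E_0\subset\mathbb R^{2d}$, $Q_0$ and $R$ be given by Kashin's theorem (Fact 3b).

Identify $(4d)^k$ of the $n$ coordinates with $[4d]^k$. A vector $x$ supported on these coordinates has $k$ marginals in $\mathbb R^{4d}$. Write the $i$-th marginal as $(u^i,v^i)\in\mathbb R^{2d}\times\mathbb R^{2d}$. Let $E$ consist of all such $x$ with $u^i-v^i\in E_0$ for every $i$, and set $Q_ix=Q_0(u^i-v^i)$. Then

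$$\|Q_ix\|_2\le\|u^i\|_1+\|v^i\|_1\le\|x\|_1.$$

Now take any $z_1,\dots,z_k\in RB_2^d$. Each $Q_0^{-1}z_i$ has $\ell_1$-norm at most $1$. It therefore equals $u^i-v^i$ for some probability vector $(u^i,v^i)$: take its positive and negative parts and spread the missing mass uniformly. The product of these $k$ distributions belongs to $\mathcal X$ and is mapped to $(z_1,\dots,z_k)$.

Thus $\mathcal X$ covers $k$ copies of $B_2^d$ with radius $R$, and $d\ge k^3M(L/\varepsilon)^5$. In Theorem 1 we have $\ln(kU)\le\omega$, so $W=\Omega(L/(\varepsilon\omega^2))$. For large $C$, both $U\ge3$ and $W\ge2\sqrt M$ hold. Parts 2 and 3 of that theorem finish the proof. ∎

For example, fix $M$ and take $L/\varepsilon=\ln n$. Then $\omega=O(\ln\ln n)$, so no power of $\ln n$ below $1$ can appear in the upper bound.

**Corollary 3 (the $\ell_r$-balls).** *Fix $1<r<\infty$ and let $p=\max\{2,r\}$. There is a constant $C_r$ such that, for the $\ell_r$-norm and $n\ge(ML/\varepsilon)^{C_r}$,*

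$$\frac1{C_r}\left[\frac Mb+\Big(1+\frac{\sqrt M}b\Big)\frac{(L/\varepsilon)^{p/2}}{\ln^p(L/\varepsilon)}\right]\le N(B_r^n)\le C_r\left[\frac Mb+\Big(1+\frac{\sqrt M}b\Big)\Big(\frac L\varepsilon\Big)^{p/2}\right].$$

*Proof.* The upper bound follows from Theorem 2 and Fact 4 with $x^0=0$. For $r\ge2$, the lower bound is (13) with $Q_1$ the identity and $R=1$.

For $r<2$, take the embedding $S$ of Fact 3c for the exponent $r'=r/(r-1)$, and put $Q_1=S^\top$. The support function of $Q_1B_r^n$ at $z$ is $\|Sz\|_{r'}$. Hence $\frac12B_2^d\subseteq Q_1B_r^n\subseteq B_2^d$. For large $C_r$ we have $d\ge M(L/\varepsilon)^5$, and (13) applies with $R=\frac12$. ∎

The hard components are nonlinear and need not be monotone, as the assumptions of [18] allow, so these lower bounds do not apply to matrix games. For the $\ell_1$-norm, the hard set is a section of the simplex and all queries lie in it. We make no claim about the whole simplex. We also leave open whether the remaining logarithmic gaps can be closed.

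## A Basic facts

**Fact 1.** *Let $\alpha_i\ge0$ sum to $1$, and let $x^+$ minimize $\langle g,x\rangle+\sum_i\alpha_iV(x,x_i)$ over $\mathcal X$. Then, for all $u\in\mathcal X$,*

$$\langle g,x^+-u\rangle\le\sum_i\alpha_i\big[V(u,x_i)-V(x^+,x_i)\big]-V(u,x^+).$$

This is the first-order optimality condition, rewritten with the three-point identity.

**Fact 2.** *Let $\xi$ be a standard Gaussian vector. For $i=1,\dots,K$, let $z_i$ be a measurable function of $\langle\xi,z_1\rangle,\dots,\langle\xi,z_{i-1}\rangle$. If $\Pi$ is the orthogonal projector onto the span of $z_1,\dots,z_K$, then $\mathbb P(\|\Pi\xi\|_2^2>8K)\le e^{-K}$.*

*Proof.* Apply the Gram–Schmidt process to obtain vectors $e_i$, taking $e_i=0$ when $z_i$ lies in the span of the earlier vectors. Given the earlier measurements, $\langle\xi,e_i\rangle$ is either standard normal or zero. Since $\|\Pi\xi\|_2^2=\sum_i\langle\xi,e_i\rangle^2$, we get $\mathbb E\exp(\|\Pi\xi\|_2^2/4)\le2^{K/2}$. Markov's inequality gives the claim. ∎

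**Fact 3.** *There is an absolute constant $R\in(0,1]$ for which (a) and (b) hold.*

- *(a) (Milman [12].) For every norm on $\mathbb R^n$ with unit ball $B$, there are a subspace $E$, an integer $d\ge n/2$ and a linear map $Q:E\to\mathbb R^d$ with $RB_2^d\subseteq Q(B\cap E)\subseteq B_2^d$.*
- *(b) (Kashin [10].) For every $d$, there are a subspace $E_0\subset\mathbb R^{2d}$ and a linear bijection $Q_0:E_0\to\mathbb R^d$ with $R\|x\|_1\le\|Q_0x\|_2\le\|x\|_1$ on $E_0$.*
- *(c) (Figiel, Lindenstrauss, Milman [6].) For every $2<r'<\infty$ there is $c>0$ such that, for every $n$, there are $d\ge cn^{2/r'}$ and a linear map $S:\mathbb R^d\to\mathbb R^n$ with $\frac12\|z\|_2\le\|Sz\|_{r'}\le\|z\|_2$.*

**Fact 4.** *For the $\ell_r$-norm, condition (14) holds with $p=2$ and $h=\|\cdot\|_r^2/(r-1)$ when $1<r\le2$. It holds with $p=r$ and $h=2^{r-2}\|\cdot\|_r^r$ when $r\ge2$.*

The first statement is the standard strong convexity estimate [2]. The second follows by integrating the scalar inequality $(|\alpha|^{r-2}\alpha-|\beta|^{r-2}\beta)(\alpha-\beta)\ge2^{2-r}|\alpha-\beta|^r$.
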